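# Positive Definiteness of Laplace Predictive Covariances for Multivariate Dependent Count Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convolved Gaussian processes (CGP) give multivariate Poisson regression a prior covariance that is always positive definite. The predictive covariance, however, is assembled from separate Laplace approximations, and we ask when it is a covariance matrix. For conditional autoregressive priors, all predictive variances are positive, for any data and any sample size, if the prior variances are at most 8. This constant is sharp. For general priors the threshold has exact order $n^{-1/2}$, and a bivariate CGP with Gaussian kernels attains this order. We also give one number $\varepsilon$, computed from the fit, which certifies positive definiteness of the whole matrix. If $\varepsilon\le1/200$, the logarithms of the predictive means are correct to within $55\varepsilon^2$, whatever the dimension. No certificate can cover arbitrarily many predicted responses at once.

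## 1 Introduction

Joint models for counts, such as the numbers of cases of two related diseases, need a valid cross-covariance structure. Sofro, Shi and Cao (2017) obtain one by smoothing a shared white noise with a different kernel for each response (Boyle and Frean, 2005). This is more flexible than the conditional autoregressive (CAR) model (Besag and Kooperberg, 1995). Following Wang and Shi (2014), they write each predictive moment as a ratio of integrals whose dimension is about the sample size, and approximate every integral at its own mode. Moments obtained in this way need not belong to any distribution. It is therefore natural to ask whether the positive definiteness built into the prior survives in the prediction.

The approximation is the fully exponential method of Tierney and Kadane (1986). They proved second-order accuracy in fixed dimension and cautioned that approximate variances can be negative in small samples. Growing dimension was considered by Shun and McCullagh (1995), Rue, Martino and Chopin (2009), Evangelou, Zhu and Smith (2011) and Ogden (2021). Write $d$ for the dimension and $\sigma^{-2}$ for the large parameter. The Gaussian and skew-corrected bounds of Katsevich (2023) need $d\sigma$ to be small, and Katsevich and Spokoiny (2025) obtain a Gaussian bound with an effective dimension in place of $d$. Katsevich and Katsevich (2026) give expansions of every order, which approach the concentration threshold $d\sigma^2\ll1$. Their first corrected approximation of an expectation has error $O(d^3\sigma^4)$. These results cover general integrands, but they exclude a large disease map with a fixed amount of information per region. We know of no earlier threshold for the sign of the approximate variance.

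In this paper we find such thresholds and show that they separate CAR priors from CGP priors. We then treat the whole covariance matrix and its accuracy. For the Poisson likelihood we obtain an error $O(d\sigma^4)$ for every Gaussian prior and $O(\sigma^4)$ for the usual CAR priors. Both bounds remain useful beyond the concentration threshold.

Several tools are borrowed. The Hessian of a log-determinant is handled as for the volumetric barrier (Vaidya, 1996), and the CAR result uses the classical ground state representation of a quadratic form. Working in the maximum norm to avoid dimension factors goes back to Sjöstrand (1993) and Helffer and Sjöstrand (1994).

Section 2 defines the predictor and states the results. Section 3 gives the examples that prove sharpness, and Section 4 concludes. The remaining proofs are in the Appendix.

## 2 Laplace Prediction for Dependent Count Data

### 2.1 The Model

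A bivariate CGP has components $h_a\star\gamma_0+g_a\star\gamma_a$, $a=1,2$, where $\gamma_0,\gamma_1,\gamma_2$ are independent white noises and $h_a,g_a$ are kernels. Collect its values at the $n=n_1+n_2$ observation sites in a vector $\tau$. The counts are conditionally independent, with
$$z_i\mid\tau\sim\text{Poisson}(\lambda_ie^{\tau_i}),\qquad \tau\sim\mathcal N(0,K).$$
The exposure $\lambda_i>0$ contains the regression term and any offset. We allow any positive definite $K$ and put $\kappa=\max_iK_{ii}$. We call $K$ of *CAR type* if the off-diagonal entries of $K^{-1}$ are nonpositive. The guarantees in Theorems 1–3 are deterministic, so they also apply when parameters have been estimated.

### 2.2 Prediction

We predict $q$ new counts, called *targets*, with exposures $\lambda_a^*$ and latent values $\tau_a^*$. By joint normality, $\tau^*_a=t_a^T\tau+\zeta_a$, where $t_a\in\mathbb R^n$ and $\zeta\sim\mathcal N(0,R)$ is independent of $\tau$. For $y\in\mathbb R^n$ let
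$$\Phi_y(\tau)=y^T\tau-\sum_i\lambda_ie^{\tau_i}-\tfrac12\tau^TK^{-1}\tau,\qquad F(y)=\log\int e^{\Phi_y(\tau)}\,d\tau .$$
The exact predictive means and covariances are
$$m_a=\lambda_a^*e^{R_{aa}/2+F(z+t_a)-F(z)},\qquad V_{ab}=\delta_{ab}m_a+m_am_b\big(e^{R_{ab}+\Gamma_{ab}}-1\big),\tag{1}$$
where $\Gamma_{ab}=F(z+t_a+t_b)-F(z+t_a)-F(z+t_b)+F(z)$.

Let $\hat\tau$ maximise $\Phi_y$ and define
$$\mu_i=\lambda_ie^{\hat\tau_i},\quad M=\operatorname{diag}(\mu),\quad H=K^{-1}+M,\quad \Sigma=H^{-1},$$
$$v_i=\Sigma_{ii},\quad S=\Sigma M,\quad \phi=Sv,\quad P=M^{1/2}\Sigma M^{1/2}.$$
All of these depend on $y$. The Laplace approximation of $F$ is
$$\hat F(y)=\Phi_y(\hat\tau)+\tfrac n2\log2\pi-\tfrac12\log\det H .$$
Replacing $F$ by $\hat F$ in (1) defines $\hat m$, $\hat\Gamma$ and $\hat V$. For $q=2$ this is the predictor in Section 2.3 of Sofro et al. (2017), because Laplace's method is invariant under linear changes of variable and is exact for the Gaussian factor $\zeta$.

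Write $\|f\|_A^2=f^TAf$. Since $H\succeq M$ and $H\succeq K^{-1}+\mu_ie_ie_i^T$, we have $0\preceq P\preceq I$ and
$$\|Sf\|_M\le\|Sf\|_H\le\|f\|_M,\qquad v_i\le\frac{\kappa}{1+\kappa\mu_i},\qquad \mu_iv_i^2\le\frac\kappa4 .\tag{2}$$

**Proposition 1.** We have $\nabla\hat F=\hat\tau-\phi/2$. For $t\in\mathbb R^n$ and $u=\Sigma t$,
$$t^T\nabla^2\hat F\,t=u^THu-\tfrac12\sum_i\mu_i(v_i-\phi_i)u_i^2+\tfrac12\sum_{i,j}P_{ij}^2u_iu_j ,\tag{3}$$
$$0\le\sum_{i,j}P_{ij}^2u_iu_j\le\sum_i\mu_iv_iu_i^2 .\tag{4}$$

### 2.3 Positive definiteness

**Theorem 1.** We have $\hat V_{aa}\ge\hat m_a>0$ for all counts, exposures and targets if either

(i) $K$ is of CAR type and $\kappa\le8$, or

(ii) $\kappa\le8/(4+\sqrt n)$.

The constant in (i) cannot be increased, and the order in (ii) cannot be improved. More precisely, there is an absolute $C_0$ such that, for all integers $k\ge3$ and $n\ge C_0k^2$, some bivariate CGP on the line with Gaussian kernels and $\kappa=1/k$ gives a negative predictive variance for suitable data.

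To treat the whole matrix, evaluate the fit at $y=z$, let $\mathcal T=\{e_1,\dots,e_n,t_1,\dots,t_q\}$, and put
$$\sigma^2=\max_{t\in\mathcal T}t^T\Sigma t,\qquad L=\max_{t\in\mathcal T}\|S^Tt\|_1,\qquad d=\operatorname{tr}S .$$
These are the largest approximate posterior variance, the Lebesgue constant of the smoother $S$, and its effective number of parameters. Our diagnostic is
$$\varepsilon=\sigma^2\max\{1,\min(L^2,\sqrt d)\}.$$

**Theorem 2.** (i) For every $q$ there is $c_q>0$, depending only on $q$, such that $\varepsilon\le c_q$ implies $\hat V\succeq\operatorname{diag}(\hat m)\succ0$.

(ii) For every $K$, $\lambda$ and $z$ there are finitely many targets, with $R=0$ and all $t_a$ as small as we please, for which $\hat V$ has a negative eigenvalue. In particular, $c_q$ must tend to zero as $q\to\infty$.

**Remark 1.** If the targets have prior variance at most $\kappa$, then $\varepsilon\le\kappa\sqrt n$. For each fixed $q$, the order $n^{-1/2}$ is therefore also the threshold for the whole matrix. In the usual proper CAR model, $K$ is of CAR type and $K^{-1}\mathbf 1\ge0$. Then $S\ge0$ entrywise and $S\mathbf 1=\mathbf 1-\Sigma K^{-1}\mathbf 1\le\mathbf 1$. For targets with $\|t_a\|_1\le1$ this gives $\varepsilon=\sigma^2\le\kappa$, on a map of any size.

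### 2.4 Accuracy and consistency

**Theorem 3.** If $\varepsilon\le1/200$, then
$$|\log(\hat m_a/m_a)|\le55\,\varepsilon^2,\qquad |\hat V_{ab}-V_{ab}|\le C\varepsilon\sqrt{V_{aa}V_{bb}},$$
where $C$ is an absolute constant, and
$$e^{-11\varepsilon}\,\Sigma\preceq\operatorname{Cov}(\tau\mid z)\preceq e^{11\varepsilon}\,\Sigma .$$

In fixed dimension the first bound has the order found by Tierney and Kadane. Section 3.2 shows that the conclusion can fail when $\sigma\to0$ and $\varepsilon$ is merely bounded.

The next result verifies the condition under dense sampling.

**Corollary 1.** Let the sites of each component be independent draws from a density bounded below on $[0,1]^p$, with $n_1\asymp n_2$ and exposures bounded away from $0$ and $\infty$. Fix a strictly positive definite covariance function whose reproducing kernel Hilbert space $\mathcal H$ embeds continuously, in each component, into the Sobolev space of order $\nu+p/2$, where $\nu>p/4$. Let the true latent function $\tau^\circ$ belong to $\mathcal H$. Then, with probability tending to one and uniformly over target locations in $[0,1]^p$,
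$$\varepsilon^2\le Cn^{-(4\nu-p)/(2\nu+p)} .$$
Hence the conclusions of Theorems 2(i) and 3 hold with probability tending to one for each fixed $q$.

This covers squared exponential components, Matérn components of smoothness greater than $p/4$, and combinations of the two.

## 3 Examples

The two scenarios below prove the sharpness statements in Theorem 1.

### 3.1 Scenario 1: an exchangeable CAR model

Suppose that (3) is negative for some positive vector $\mu$ and some $t$. For any counts $z$, the exposures $\lambda_i=\mu_i\exp\{-(K(z-\mu))_i\}$ make $\mu$ the fitted mean. A target whose latent value is a small multiple of $t^T\tau$ then has $\hat\Gamma_{11}<0$. By (1), $\hat V_{11}<0$ once its exposure is large. So it suffices to make (3) negative.

Take $K=\kappa\{(1-\rho)I+\rho\mathbf 1\mathbf 1^T\}$ with $0<\rho<1$, which is of CAR type. Let $\mu_i=1/(n\kappa\rho)$ and $u=\mathbf 1$. As $n\to\infty$, the eigenvalue of $S=P$ on $\mathbf 1$ tends to $1/2$, and the other eigenvalues are $O(1/n)$. Thus
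$$v_i\to\kappa(1-\rho/2),\qquad \phi_i/v_i\to\tfrac12,\qquad u^THu\to\frac2{\kappa\rho},\qquad\sum_{i,j}P_{ij}^2\to\tfrac14 .$$
The limit of (3) is $\{8/\kappa-(1-\rho)\}/(4\rho)$. For any $\kappa>8$ this is negative when $\rho$ is small.

### 3.2 Scenario 2: a CGP with a narrow and a wide kernel

Let $\kappa=1/k$ and $N=n-1$. Take
$$h_1=g_1=c_1e^{-8x^2},\qquad -h_2=g_2=c_2e^{-x^2/(2N^2)},$$
with $c_a>0$ chosen so that $\int h_a^2=\kappa/2$. Observe the first response at $x=1,\dots,N$ and the second at $x=0$, indexing the observations by $x$. Set $z_i=\lambda_i=k$ for all $i$. The target is a new count of the second response at $0$ with exposure $k$, so $t_1=e_0$ and $R=0$.

The block of $K$ for the first response is $\kappa(I+B)$, where $B_{ij}=e^{-4(i-j)^2}$ for $i\ne j$ and $B_{ii}=0$. The row sums of $B$ are at most $0.04$. Also $K_{00}=\kappa$ and $K_{0i}=-\kappa b_iN^{-1/2}$, where
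$$b_i=\Big(\frac2{16+N^{-2}}\Big)^{1/2}\exp\Big(-\frac{8i^2}{16N^2+1}\Big)\in[0.2,\,0.36].$$
Consequently $K\succeq0.6\kappa I$.

Consider $y=z+se_0$ with $0\le s\le2$. The mode is $0$ at $s=0$ and moves with velocity $u=\Sigma e_0$, whose entries are at most $\kappa$ in modulus. Hence $w_i=\kappa\mu_i\in[1/2,2]$. It follows that $H\preceq4I/\kappa$ and $v_i\ge\kappa/4$. By (2), $\theta=1-\mu_0v_0$ lies in $[1/3,1]$.

For $i\ge1$, the identity $(I+KM)u=Ke_0$ reads
$$(1+w_i)u_i=-\theta\kappa N^{-1/2}b_i-\sum_{j\ge1}B_{ij}w_ju_j .$$
Taking maxima gives $(1+w_i)|u_i|\le0.375\,\theta\kappa N^{-1/2}$. Substituting this back gives $(1+w_i)u_i\le-0.18\,\theta\kappa N^{-1/2}$. Therefore $|u_i|\le\kappa/(4\sqrt N)$ and $\mu_iu_i\le-0.02/\sqrt N$, so
$$\phi_0=\sum_{i\ge0}\mu_iu_iv_i\le\kappa-\kappa\sqrt N/200 .$$
Choose $C_0$ so that the right side is at most $-256$. By (2) and the Cauchy–Schwarz inequality,
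$$\sum_{i\ge1}\mu_i\phi_iu_i^2\le\|v\|_M\Big(\sum_{i\ge1}\mu_iu_i^4\Big)^{1/2}\le\kappa^2/16 .$$
Since $\mu_0v_0^2\ge\kappa/32$, equations (3) and (4) give
$$\partial_0^2\hat F\le v_0+\tfrac12\sum_{i\ge0}\mu_i\phi_iu_i^2\le\kappa+\kappa^2/32-4\kappa\le-2\kappa .$$
Thus $\hat\Gamma_{11}\le-2/k$. Moreover $\partial_0\hat F=\hat\tau_0-\phi_0/2>0$, so $\hat m_1\ge k$. We conclude that
$$\hat V_{11}\le\hat m_1\{1-k(1-e^{-2/k})\}<0 .$$
If $n=\lceil C_0k^2\rceil$ and $k\to\infty$, then $\sigma\to0$ while $\varepsilon\le\kappa\sqrt n$ stays bounded. The failure arises because the wide kernel adds up the small skewness corrections of all $N$ narrow sites.

**Remark 2.** Box kernels give a better constant. With widths $1$ and $N$, opposite signs and no individual processes, we obtain independent $\tau_1,\dots,\tau_N$ of variance $\kappa$ and $\tau_0=-N^{-1/2}\sum_{i\ge1}\tau_i$. Take $\mu_0=2/\kappa$ and $\mu_i=1/\kappa$ otherwise, and use $\Sigma=(I+KM)^{-1}K$. For $i\ge1$,
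$$v_0=\frac\kappa4,\quad \Sigma_{0i}=-\frac\kappa{4\sqrt N},\quad v_i=\frac\kappa2-\frac\kappa{4N},\quad\phi_0=\frac\kappa8-\frac{\sqrt N\,v_1}4=-\sqrt N\phi_i .$$
If $\kappa=c/\sqrt N$, the upper bound $v_0+\frac12\sum_i\mu_i\phi_i\Sigma_{0i}^2$ equals $\frac\kappa4\{1-c/32+o(1)\}$. Sufficiently small individual processes make $K$ nonsingular without changing its sign. So the largest $\kappa$ that is safe for all priors lies asymptotically between $8/\sqrt n$ and $32/\sqrt n$.

## 4 Conclusions

The flexibility of convolved priors has a cost when prediction uses ratios of Laplace approximations. CAR priors give positive variances up to a prior variance of 8, while the corresponding range for CGP priors shrinks like $n^{-1/2}$. A small value of $\varepsilon$ guarantees both validity and accuracy, and it is computed from matrices already used in fitting.

Our counterexamples use chosen parameters and worst-case data, so they do not say how often failure occurs in practice. The limiting constant in Remark 2 and the rate of decay of $c_q$ remain open.

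## Appendix: Proofs

We write $\psi(x)=e^x-1-x$, applied coordinatewise. For complex $|x|\le1$ we have $|\psi(x)|\le|x|^2$ and $|\psi'(x)|\le2|x|$. Define
$$\Psi(x)=\Phi_y(\hat\tau)-\Phi_y(\hat\tau+x)=\tfrac12x^TK^{-1}x+\sum_i\mu_i\psi(x_i).$$

**Proof of Proposition 1.** The mode satisfies $y=K^{-1}\hat\tau+\mu$. Differentiating in the direction $t$ gives
$$\dot{\hat\tau}=u,\qquad\dot\mu_i=\mu_iu_i,\qquad\dot\Sigma=-\Sigma\operatorname{diag}(\mu_iu_i)\Sigma .$$
The first two derivatives of $\Phi_y(\hat\tau)$ are $t^T\hat\tau$ and $t^Tu=u^THu$. The first derivative of $\log\det H$ is $\sum_i\mu_iv_iu_i=t^T\phi$. Since $\dot v_i=-\sum_j\Sigma_{ij}^2\mu_ju_j$ and $\dot u_i=-\sum_j\Sigma_{ij}\mu_ju_j^2$, its second derivative is
$$\sum_i\mu_iv_iu_i^2-\sum_{i,j}P_{ij}^2u_iu_j-\sum_j\mu_j\phi_ju_j^2 .$$
This proves (3). The lower bound in (4) is the Schur product theorem. The upper bound follows from $2u_iu_j\le u_i^2+u_j^2$ and $(P^2)_{ii}\le P_{ii}=\mu_iv_i$. ∎

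**Proof of Theorem 1.** It suffices to show that $\hat F$ is convex, since then $\hat\Gamma_{aa}\ge0$. We discard the last term of (3), which is nonnegative.

(i) The matrix $H$ is positive definite with nonpositive off-diagonal entries. Hence $\Sigma\ge0$ entrywise and every $\phi_i>0$. Using $H\phi=Mv$,
$$u^THu=\sum_i\frac{(H\phi)_i}{\phi_i}u_i^2-\sum_{i<j}H_{ij}\phi_i\phi_j\Big(\frac{u_i}{\phi_i}-\frac{u_j}{\phi_j}\Big)^2\ge\sum_i\frac{\mu_iv_i}{\phi_i}u_i^2 .$$
Therefore (3) is at least
$$\sum_i\mu_iu_i^2\Big(\frac{v_i}{\phi_i}+\frac{\phi_i}2-\frac{v_i}2\Big)\ge\sum_i\mu_iu_i^2\Big(\sqrt{2v_i}-\frac{v_i}2\Big).$$
This is nonnegative because $v_i\le\kappa\le8$.

(ii) With $A=K^{1/2}MK^{1/2}$ we have $\Sigma M\Sigma=K^{1/2}A(I+A)^{-2}K^{1/2}\preceq K/4$. By (2),
$$|\phi_i|\le(\Sigma M\Sigma)_{ii}^{1/2}\,\|v\|_M\le\kappa\sqrt n/4 .$$
So $v_i-\phi_i\le2$, and (3) is at least $u^T(H-M)u\ge0$. Sharpness was proved in Section 3. ∎

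**Proof of Theorem 2(i).** All matrices are evaluated at $z$, and $\varepsilon$ is small. Note that $\sigma^2\le\varepsilon$ and, by (2), $\|\phi\|_\infty\le\sigma^2\min(L,\sqrt d)\le\varepsilon$.

We first continue $\hat F$ to complex arguments, using the Hermitian versions of our norms. The displacement $x$ of the mode from $z$ to $z+t$ solves
$$x=\Sigma t-S\psi(x).$$
Let $t$ be complex with $\|t\|_\Sigma<2$. On the ball $\|x\|_H\le3$ we have $\|x\|_\infty\le3\sigma$. By (2), $S\psi(x)$ has $H$-norm at most $9\sigma$ and Lipschitz constant at most $6\sigma$ there. The contraction principle gives a solution that is holomorphic in $t$, with $\|x-\Sigma t\|_H\le9\sigma$. With $D=\operatorname{diag}(e^{x_i}-1)$,
$$\hat F(z+t)-\hat F(z)=t^T\hat\tau+t^Tx-\Psi(x)-\tfrac12\log\det(I+PD).$$
Here $\Psi(x)=\frac12x^THx+O(\sigma)$, so $t^Tx-\Psi(x)=\frac12t^T\Sigma t+O(\sigma)$. The squared Frobenius norm of $PD$ is at most $\sum_i\mu_iv_i|D_{ii}|^2=O(\sigma^2)$. Hence
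$$\log\det(I+PD)=v^TMx+O(\sigma^2)=t^T\phi-\phi^TM\psi(x)+O(\sigma^2)=t^T\phi+O(\varepsilon).$$
Thus $G(t)=\hat F(z+t)-\hat F(z)-t^T\nabla\hat F(z)$ is holomorphic for $\|t\|_\Sigma<2$ and equals $\frac12t^T\Sigma t+O(\sqrt\varepsilon)$, with an absolute constant.

Identify the span of the $t_a$ with $\mathbb R^r$, $r\le q$, using coordinates orthonormal for $\Sigma$. Put $t_0=0$. For $s,t$ in the complex unit ball,
$$\mathcal K(s,t):=\exp\{G(s+t)-\tfrac12s^Ts-\tfrac12t^Tt\}=e^{s^Tt}+O(\sqrt\varepsilon).$$
For real $\beta_0,\dots,\beta_q$, let $\Lambda f=\sum_a\beta_af(t_a)$. Define $\|\Lambda\|^2=\sum_\alpha(\Lambda t^\alpha)^2$, summing over multi-indices $\alpha\in\{0,\dots,q\}^r$.

Let $f$ be bounded and holomorphic on the unit ball. Form its tensor-product Newton interpolant, with nodes in each variable given by the coordinates of $t_0,\dots,t_q$, counted with multiplicity. It agrees with $f$ at every $t_a$. Its Newton coefficients are divided differences, so they are bounded by derivatives of $f$ on $[-\sigma,\sigma]^r$. For $\sigma\le1/(2\sqrt q)$, Cauchy's estimates therefore give
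$$|\Lambda f|\le C_q\|\Lambda\|\sup|f| .$$
Apply this in both variables, and use $e^{s^Tt}=\sum_\alpha s^\alpha t^\alpha/\alpha!$. We obtain
$$\sum_{a,b}\beta_a\beta_b\mathcal K(t_a,t_b)\ge\big\{(q!)^{-q}-C_q'\sqrt\varepsilon\big\}\|\Lambda\|^2\ge0$$
when $\varepsilon\le c_q$.

After rescaling rows and columns, this matrix is $(e^{\hat\Gamma_{ab}})$ bordered by ones. Its Schur complement $(e^{\hat\Gamma_{ab}}-1)$ is positive semidefinite. By the Schur product theorem, so is the matrix with entries
$$e^{R_{ab}+\hat\Gamma_{ab}}-1=(e^{R_{ab}}-1)e^{\hat\Gamma_{ab}}+(e^{\hat\Gamma_{ab}}-1).$$
The claim follows from (1). ∎

**Proof of Theorem 2(ii).** Suppose the assertion is false. Choose the target exposures so that all $\hat m_a$ are equal and tend to infinity. It follows that $\exp\hat F(z+s+t)$ is a positive semidefinite kernel on a small open cube about $0$.

If $f$ is continuous and $f(s+t)$ is a positive semidefinite kernel on an open cube, then $f$ is the Laplace transform of a positive measure (Widder, 1941, Chapter VI; in several variables, Devinatz, 1955, and Shucker, 1984). In one variable, a finite endpoint of the interval of convergence of such a transform is a singularity (Widder, 1941, Chapter II). Since $\hat F$ is real analytic on $\mathbb R^n$, the transform converges along every line through $0$. So $e^{\hat F}$ extends to an entire function $Z$.

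Put $y(\tau)=K^{-1}\tau+(\lambda_ie^{\tau_i})_i$. For real $\tau$, the definition of $\hat F$ gives
$$Z(y(\tau))^2\det\{K^{-1}+\operatorname{diag}(\lambda_ie^{\tau_i})\}=(2\pi)^n\exp\{2\Phi_{y(\tau)}(\tau)\}.$$
Both sides are entire, so the identity holds on $\mathbb C^n$. Choose $\tau$ with $\lambda_ie^{\tau_i}=-\omega$ for all $i$, where $\omega$ is an eigenvalue of $K^{-1}$. The left side vanishes and the right side does not, a contradiction. ∎

For Theorem 3 we assume $\varepsilon\le1/200$ and fix a norm using the fit at $z$.

- If $L^2\le\sqrt d$, let $\|f\|_*=\|f\|_\infty$, $\ell=\max(1,L)$ and $\alpha=\sigma^2$.
- Otherwise let $\|f\|_*=\max(\|f\|_\infty,\sigma\|f\|_M)$, $\ell=1$ and $\alpha=\varepsilon$.

In both cases the norm is monotone in $|f|$ and dominates $\|f\|_\infty$. By (2) and $\|v\|_M^2\le\sigma^2d$,
$$\ell^2\alpha=\varepsilon,\qquad\sigma^2\le\alpha,\qquad\|v\|_*\le\alpha,\qquad\max(\|Sf\|_*,|t_a^TSf|)\le\ell\|f\|_* .$$
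Put $\ell_1=1.1\ell$, $\alpha_1=1.1\alpha$ and $\delta=\ell_1\alpha_1$, so that $\ell_1\delta\le1/100$. Let $\mathcal Y=\{z+t:\|t\|_\Sigma\le2\sigma\}$.

**Lemma 1.** For $y\in\mathcal Y$, with a subscript denoting evaluation at $y$,
$$e^{-3\alpha}\Sigma\preceq\Sigma_y\preceq e^{3\alpha}\Sigma,\qquad\|v_y\|_*\le\alpha_1,\qquad\max(\|S_yf\|_*,|t_a^TS_yf|)\le\ell_1\|f\|_* .$$

*Proof.* Move from $z$ to $y$ in unit time. While the mode has moved by at most $3\alpha$ in the maximum norm, the matrix inequalities hold. Its speed in that norm is then at most $2\sigma^2e^{3\alpha}<3\alpha$, so they hold throughout. The bound on $v_y$ follows.

Write $M_y=M(I+D)$, where $|D_{ii}|\le4\alpha$. Then $S_yf=Sf'$ with $f'=f+D(f-S_yf)$. Hence $\|f'\|_*\le(1+4\alpha)\|f\|_*+4\ell\alpha\|f'\|_*$, which gives $\|f'\|_*\le1.1\|f\|_*$. ∎

**Lemma 2.** Fix $y\in\mathcal Y$ and evaluate $\Psi,M,\Sigma,S,v$ there. Let $x$ have density proportional to $e^{-\Psi}$. Put $\bar x=\mathrm Ex$, $b_i=\log\mathrm Ee^{x_i}$ and $w=b-\bar x$. Then
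$$\bar x=-S\{w+\psi(b)\},\qquad\|b\|_*\le5\delta,\qquad e^{-9\delta}\Sigma\preceq\nabla^2F(y)\preceq e^{9\delta}\Sigma .$$

*Proof.* Consider the densities proportional to $e^{-\Psi/T}$, $0<T\le1$, and define $\bar x,b,w$ for each. The identity $\mathrm E\nabla\Psi=0$ reads $K^{-1}\bar x+M(e^b-\mathbf 1)=0$. This rearranges to the first assertion, for every $T$. We need two further facts.

First, if $A\ge1$ and $\mathrm Ee^{\pm x_i}\le A$ for all $i$, then
$$A^{-1}T\Sigma\preceq\operatorname{Cov}(x)\preceq AT\Sigma .\tag{5}$$
Indeed, the Cramér–Rao inequality and the inequality of Brascamp and Lieb (1976, Theorem 4.1) give
$$T(\mathrm E\nabla^2\Psi)^{-1}\preceq\operatorname{Cov}(x)\preceq T\,\mathrm E\{(\nabla^2\Psi)^{-1}\},$$
where $\nabla^2\Psi=K^{-1}+\operatorname{diag}(\mu_ie^{x_i})$. The lower bound in (5) is immediate. For the upper bound, write $t=K^{-1}u+Mu$ with $u=\Sigma t$. The Cauchy–Schwarz inequality gives
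$$t^T(\nabla^2\Psi)^{-1}t\le u^TK^{-1}u+\sum_i\mu_ie^{-x_i}u_i^2 ,$$
and we take expectations.

Second, each $X=x_i-\bar x_i$ is log-concave, being a marginal of a log-concave law. If its variance is $s^2$, then $\Pr(|X|>rs)\le e^{1-r}$ (Lovász and Vempala, 2007, Lemma 5.17). Hence $\mathrm E|X|^j\le e\,j!\,s^j$, and for $s\le1/7$,
$$0\le\log\mathrm Ee^{\pm X}\le s^2/2+es^3/(1-s)\le s^2.\tag{6}$$

Now consider the conditions
$$\operatorname{Var}(x_i)\le2v_i\ \text{ for all } i,\qquad\|b\|_*\le8\delta .\tag{7}$$
They hold for small $T$, by (6) and $\mathrm E\,x^TK^{-1}x\le\mathrm E\,x^T\nabla\Psi=nT$. Whenever they hold, (6) gives $0\le w\le2v$. Lemma 1 and $b=w-S\{w+\psi(b)\}$ then give
$$\|b\|_*\le4\delta+64\ell_1\delta^2\le5\delta .$$
Also $\log\mathrm Ee^{-x_i}\le-b_i+w_i+2v_i\le9\delta$. So (5) holds with $A=e^{9\delta}<2$, and the inequalities in (7) are strict. By continuity in $T$, they hold up to $T=1$, where $\operatorname{Cov}(x)=\nabla^2F(y)$. ∎

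**Proof of Theorem 3.** The last assertion is Lemma 2 at $y=z$, since $9\delta\le11\varepsilon$.

For the means, let $y$ lie on the segment from $z$ to $z+t_a$, and evaluate all quantities at $y$. Taylor's formula gives
$$w_i=F(y+e_i)-F(y)-\partial_iF(y)=\int_0^1(1-s)\,\partial_i^2F(y+se_i)\,ds .$$
All these points lie in $\mathcal Y$. By Lemmas 1 and 2, the second derivative is within a factor $e^{\pm15\delta}$ of $v_i$. Hence $|w_i-v_i/2|\le8\delta v_i$. Proposition 1 and Lemma 2 give
$$\nabla F-\nabla\hat F=\bar x+\tfrac12Sv=-S\{w-\tfrac12v+\psi(b)\}.$$
Therefore
$$|t_a^T(\nabla F-\nabla\hat F)|\le\ell_1(8\delta\alpha_1+25\delta^2)\le33(1.1)^5\ell^3\alpha^2\le55\varepsilon^2 .$$
Integrating along the segment proves the first assertion.

For the covariances, (3), (4) and Lemma 1 give $\pm(\nabla^2\hat F(y)-\Sigma_y)\preceq\delta\Sigma_y$ on $\mathcal Y$. Put $s_a^2=t_a^T\Sigma_zt_a$. We have
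$$\Gamma_{ab}=\int_0^1\!\!\int_0^1t_a^T\nabla^2F(z+rt_a+r't_b)\,t_b\,dr\,dr',$$
and likewise for $\hat\Gamma$. With Lemmas 1 and 2, this yields
$$|\hat\Gamma_{ab}-\Gamma_{ab}|\le C\varepsilon s_as_b,\qquad|\Gamma_{ab}|\le2s_as_b,\qquad\Gamma_{aa}\ge s_a^2/2 .$$
The matrix $W_{ab}=e^{R_{ab}+\Gamma_{ab}}-1$ is the posterior covariance of the variables $\lambda_a^*e^{\tau_a^*}/m_a$, so $|W_{ab}|\le\sqrt{W_{aa}W_{bb}}$. Since $W_{aa}\ge e^{R_{aa}}s_a^2/2$ and $2R_{ab}\le R_{aa}+R_{bb}$, its approximation satisfies
$$|\hat W_{ab}-W_{ab}|\le C\varepsilon e^{R_{ab}}s_as_b\le2C\varepsilon\sqrt{W_{aa}W_{bb}} .$$
Inserting this and the bound for $\hat m_a$ into (1) completes the proof. ∎

**Proof of Corollary 1.** Put $s=\nu+p/2$ and $r_n=n^{-2\nu/(2\nu+p)}$, and let $|f|_s$ be the Sobolev seminorm of order $s$. Split the unit cube into $J^p$ equal cells. By the Sobolev embedding into a Hölder space, the oscillation of $f$ on a cell is at most $CJ^{-\gamma}(\|f\|_\infty+|f|_s)$ for some $\gamma>0$. For a fixed large $J$, it follows that
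$$\|f\|_\infty\le2\max_{\text{cells}}\min_{\text{cell}}|f|+|f|_s .$$
Rescale this to the cubes of a partition of side $h\asymp n^{-1/(2s)}$, noting that $h^{2\nu}\asymp r_n\asymp(nh^p)^{-1}$. By Chernoff's bound, with probability tending to one every cell contains at least $c/r_n$ sites of each component. Writing $f_i$ for the value of $f\in\mathcal H$ at observation $i$, we then have
$$\|f\|_\infty^2\le Cr_n\Big(\|f\|_{\mathcal H}^2+\sum_if_i^2\Big).$$
The Gaussian posterior variance at a point is the largest squared value of $f$ there subject to $\|f\|_{\mathcal H}^2+\sum_i\mu_if_i^2\le1$. So any weights $\mu_i$ bounded away from $0$ and $\infty$ give $\sigma^2\le Cr_n$, $d\le Cnr_n$ and $\varepsilon^2\le Cnr_n^3$. This is the stated rate, and it remains to show that the fitted means are bounded in this way.

Form $M,\Sigma,S,\sigma$ from the true means $\mu^\circ$. The vector $x=\hat\tau-\tau^\circ$ is the unique real solution of
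$$x=\Delta-S\psi(x),\qquad\Delta=\Sigma(z-\mu^\circ)-\Sigma K^{-1}\tau^\circ .$$
Each coordinate of the second term of $\Delta$ is at most $\sigma\|\tau^\circ\|_{\mathcal H}$ in modulus. Each coordinate of the first is a weighted sum of independent centred Poisson variables, with variance and coefficients bounded by $\sigma^2$. Bernstein's inequality and a union bound give $\|\Delta\|_\infty^2\le Cr_n\log n$ with probability tending to one.

Use the norm $\|f\|_*=\max(\|f\|_\infty,\sigma\|f\|_M)$, for which $\|Sf\|_*\le\|f\|_*$. Since $\nu>p/4$,
$$\|\Delta^2\|_*\le C(nr_n^3)^{1/2}\log n\to0 .$$
If $\|f\|_*\le1/4$ and $n$ is large, then $\|S\psi(\Delta+f)\|_*\le2\|\Delta^2\|_*+2\|f\|_*^2\le1/4$. By Brouwer's theorem, the map $f\mapsto-S\psi(\Delta+f)$ has a fixed point in this ball. Hence $\|\hat\tau-\tau^\circ\|_\infty\le1/2$, as required. ∎
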